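# How Many Deterministic Policies Does Density Constrained Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of density constrained reinforcement learning when the underlying solver returns deterministic policies. The setting is a finite MDP with $n$ states, effective horizon $H=1/(1-\gamma)\ge 2$, and an upper bound (cap) on the density of each state. Violations are measured in units of the largest cap. We construct a strictly feasible instance with a constant cap and $2^{O(H)}$ states on which every mixture of $N\le H^2$ deterministic Markov policies has violation $\Omega(H^2/N)$. We then prove that no instance is worse by more than a factor $O(\log\log n)$, for arbitrary stochastic transitions. That factor disappears if some feasible policy keeps its density within a constant times the largest cap when the horizon is doubled. On every feasible instance with rewards in $[0,1]$, some mixture of $O(H^2\varepsilon^{-2}\log(\varepsilon^{-1}\log n))$ deterministic stationary policies has violation at most $\varepsilon$ and loses at most $\varepsilon H$ reward. The upper bounds are existence results. They rest on a local lemma for constraints that involve the resolvent of a random policy.

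## 1 Introduction

Density constrained reinforcement learning (DCRL), introduced by Qin et al. (2021), limits the discounted number of visits to every state. Their algorithm adds Lagrange multipliers to the reward, calls an unconstrained solver, updates the multipliers, and returns the last policy. Their analysis bounds the error of the multipliers in terms of the error of the solver.

Many solvers, such as greedy Q-learning, return a deterministic policy. Such a policy can be infeasible however good the multipliers are. The usual remedy is to store the iterates and draw one of them at the start of each episode. An algorithm that mixes $N$ iterates cannot beat the best mixture of $N$ deterministic policies, so that mixture limits every improvement of the multiplier update or of the averaging.

The general theory of constrained MDPs says little about this limit. It gives an exactly feasible mixture with one more policy than there are constraints, and DCRL has a constraint at every state. Guarantees with a fixed additive error do not help either, because a cap can be as small as $H/n$. We show that, when all caps are equal, the number of policies needed for a fixed *relative* error is governed by the horizon and hardly depends on $n$.

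**Contributions.** All results concern finite MDPs with $\gamma\ge1/2$ and upper density bounds only.

1. We construct an instance with $2^{O(H)}$ states on which every deterministic Markov policy exceeds a constant cap by a factor $\Omega(H^2)$. Reducing this factor to a constant takes a mixture of $\Omega(H^2)$ such policies (Theorem 1).
2. We prove that every feasible instance admits a mixture of $N\le H^2$ deterministic stationary policies whose violation is $O(H^2\log\log n/N)$ times the largest cap, with nearly optimal reward (Theorem 3). Under a condition at the doubled horizon, the worst case is $\Theta(H^2/N)$ (Corollary 1).
3. We prove a local lemma that applies to densities in MDPs with cycles, where rounding the actions independently is biased (Lemma 1).

## 2 Related Work

With $k$ constraints, a mixture of $k+1$ deterministic stationary policies is optimal (Feinberg and Shwartz, 1996; see also Altman, 1999; Feinberg and Rothblum, 2012). Cai et al. (2021) give a learning algorithm that stores at most $k+1$ policies and show that this number is worst-case optimal. The methods of Le et al. (2019) and Miryoosefi et al. (2019) return mixtures with additive error of order $N^{-1/2}$. For caps of order $H/n$, all these guarantees call for polynomially many policies in $n$. McMahan (2024) computes good deterministic policies under constraints, and Peng (2026) bounds the reward lost by rounding under a budget on policy edits. To our knowledge, no earlier bound for density caps in general MDPs is polynomial in $H$ and sublogarithmic in $n$.

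The closest combinatorial problem is confluent flow, where each node forwards all its flow along one arc (Chen et al., 2003). Chen et al. (2007) show that the congestion gap is logarithmic in the number of sinks. Our example borrows their mechanism, in which one path is forced to collect many demands. Their upper bound concerns conserved flows on ordinary arcs. It does not cover stochastic transitions or repeated visits.

For linear constraints, Karp et al. (1987) bound the rounding error by the largest column sum. Harris and Srinivasan (2019) obtain column-sum bounds from a local lemma with fractionally weighted witnesses, an idea we also use. Our comparison argument is that of Shearer (1985), in the lattice gas formulation of Scott and Sokal (2005). Treating cycles as bad events goes back to cycle popping (Wilson, 1996) and its link to the local lemma (Guo et al., 2019). Our addition is to put cycles and density witnesses into one Shearer polynomial and compare it with a determinant at a slightly larger discount.

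## 3 Preliminaries

**Markov Decision Processes.** The state set $S$ has $n$ elements, and the action set is finite. The transition kernel is $P$, the initial distribution is $\phi$, and the rewards satisfy $r(s,a)\in[0,1]$. Throughout, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. A stationary policy $\pi$ has transition matrix $P_\pi$. A deterministic Markov policy chooses its action as a function of the state and the time. It is stationary if it ignores the time.

**Density Functions.** For a discount $\beta<1$, let
$$\rho^\pi_\beta(s)=\sum_{t\ge0}\beta^t\,\Pr\nolimits_\pi(s_t=s),\qquad \rho^\pi=\rho^\pi_\gamma .$$
The total mass of $\rho_\beta^\pi$ is $1/(1-\beta)$. For stationary $\pi$ we write $\bar\rho_\beta^\pi(s,a)=\rho^\pi_\beta(s)\pi(a|s)$. The expected $\gamma$-discounted reward is $J(\pi)\in[0,H]$. A *mixture* draws one of its component policies before the episode starts, independently of the initial state. Its density and reward are the weighted averages of those of its components.

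**Determinants.** Let $Q$ be a nonnegative matrix on a finite set $\Omega$ with row sums below $1$, and let $Q_U$ be its principal submatrix on $U$. Put
$$D_Q(U)=\det(I-Q_U),\qquad \Delta_Q(T)=\frac{D_Q(\Omega\setminus T)}{D_Q(\Omega)},$$
with $D_Q(\emptyset)=1$. The weight $Q(p)$ of a walk or cycle $p$ is the product of the entries of $Q$ on its edges. A path is a walk with no repeated vertex, possibly of length zero. We write $\phi(p)$ for the initial mass of its first vertex, and we also use $p$ for its vertex set.

## 4 Deterministic Policies under Density Constraints

### 4.1 Problem Statement

We consider the DCRL problem with $\rho_{\min}=0$:
$$\max_\pi J(\pi)\quad\text{s.t.}\quad \rho^\pi(s)\le\rho_{\max}(s)\quad\forall s\in S .$$
A feasible instance has an optimal stationary policy, which may be randomized (Altman, 1999). Let $c=\max_s\rho_{\max}(s)$. The *violation* of a policy or mixture with density $\rho$ is
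$$\max_{s\in S}\ \frac{\rho(s)-\rho_{\max}(s)}{c}.$$
For a constant cap this is the relative excess. We ask for the smallest violation of a mixture of $N$ deterministic policies.

### 4.2 A Quadratic Lower Bound

**Theorem 1.** *Let $m$ be an integer with $\max\{2,\log_2H\}\le m\le\lceil H\rceil$. There is an MDP with $O(4^m)$ states, two actions, deterministic transitions and a constant cap $c$ such that:*

1. *A stationary policy $\pi$ satisfies $\rho^\pi<c$ and $\rho^\pi_{(1+\gamma)/2}\le3c$ at every state.*
2. *For every $N\le m2^{m-1}$, every mixture of $N$ deterministic Markov policies, with any weights, has violation at least $mH/(256N)$.*

All proofs are in the appendix. With $m=\lceil H\rceil$, the violation is at least $H^2/(256N)$ for all $N\le H^2$. One factor $H$ arises because trajectories that meet under a deterministic policy stay together. The other arises because the merged mass then stays in one state.

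**Remark 1.** On this instance, once a solver returns deterministic Markov policies, Algorithm 1 of Qin et al. (2021) never passes its feasibility test, under any rule for the multipliers. Averaging the iterates needs $\Omega(H^2)$ solver calls to reach constant violation. The same holds if the averaged state-action density is converted into a stationary policy, since the density is unchanged. Theorem 1 does not restrict solvers that return randomized policies, or other ways of recombining actions state by state.

**Remark 2.** Theorem 2 of Qin et al. (2021) assumes a $\mu$-strongly convex objective and an $\epsilon$-suboptimal policy update. Its error scales with $\sqrt{\epsilon/\mu}$. At an optimal multiplier, strong convexity in the Euclidean norm places an $\epsilon$-suboptimal density within $\sqrt{2\epsilon/\mu}$ of the feasible optimum. On our instance, a deterministic update at that multiplier therefore has $\sqrt{\epsilon/\mu}=\Omega(H^2c)$.

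### 4.3 A Local Lemma for Density Functions

We now show that Theorem 1 is close to the worst case. Fix a stationary policy $\pi$ and $\delta\in(0,1/2]$, and define
$$\beta=\gamma+\delta(1-\gamma),\qquad \alpha=\frac\beta\gamma=1+\frac{\delta}{H-1}.$$
Then
$$\frac\delta H\le\alpha-1\le\min\Big\{\delta,\frac{2\delta}H\Big\},\qquad \frac1{1-\beta}=\frac H{1-\delta}\le2H. \tag{1}$$
Let $\mathbb E$ denote expectation over the deterministic policy $d$ with independent actions $d(s)\sim\pi(\cdot|s)$. Only policies $d$ of positive probability are considered. The subscript $d$ refers to the matrix $Q_d=\gamma P_d$, and the subscript $*$ to $Q_*=\beta P_\pi$.

Independent rounding does not preserve densities even in expectation. A state that loops with probability $1/2$ and otherwise leaves for good has density at most $2\phi(s)$ if nothing else enters it. After rounding, its expected density is at least $H\phi(s)/2$. The next lemma corrects this bias and enforces many constraints at once.

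**Lemma 1.** *Consider an MDP with finite state set $\Omega$ and a finite set $\mathcal L$ of labels. For $v\in\mathcal L$ and $T\subseteq\Omega$, let $f_{v,T}(d)\ge0$ depend only on the actions of $d$ on $T$. Put $\hat f_{v,T}=\alpha^{|T|}\,\mathbb E[f_{v,T}]\,\Delta_*(T)$, and suppose that*
$$\sum_T\hat f_{v,T}\le\frac12\quad(v\in\mathcal L),\qquad \sum_v\sum_{T\ni s}\hat f_{v,T}\le\frac{\alpha-1}2\quad(s\in\Omega). \tag{2}$$
*Then there is a distribution $\nu$ on deterministic stationary policies such that:*

*(a) Every $d$ in its support satisfies $\sum_Tf_{v,T}(d)\Delta_d(T)<1$ for all $v\in\mathcal L$.*

*(b) If $f\ge0$ depends only on the actions on $T$, then $\mathbb E_\nu[f(d)\Delta_d(T)]\le\alpha^{|T|}\,\mathbb E[f]\,\Delta_*(T)$.*

To apply Lemma 1, we bound powers of a density by sums of the form in (a). A *$k$-tree* $\tau$ at $v$ is a tree directed toward the root $v$, with marked vertices $x_1,\dots,x_k$ that need not be distinct. We require the tree to be the union of the $k$ routes from the marks to $v$. Let $T_\tau$ be its vertex set, and let $\kappa(\tau)$ count the edges that lie on at least two routes. Define
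$$w_Q(\tau)=\prod_{i=1}^k\phi(x_i)\prod_{(x,y)\in\tau}Q(x,y),\qquad M_{Q,k}(v)=\sum_{k\text{-trees }\tau\text{ at }v}w_Q(\tau)\,e^{-\kappa(\tau)/(3H)}\,\Delta_Q(T_\tau).$$
Let $M_{Q,k}(v;s)$ be the same sum restricted to trees that contain $s$. Put $C_1=1$ and $C_k=4^kH^{k-1}$ for $k\ge2$.

**Lemma 2.** *Let $b=\max_s\rho^\pi_\beta(s)$. For all $k\ge1$, all states $v,s$ and all $d$:*

*(a) $\rho^d(v)^k\le C_k\,M_{d,k}(v)$.*

*(b) $M_{*,k}(v)\le\rho_\beta^\pi(v)\,(4kHb)^{k-1}$ and $\sum_vM_{*,k}(v;s)\le2kHb\,(4kHb)^{k-1}$.*

The second bound in (b) acts as a column sum. It limits the effect of one state on all constraints together, and it does not involve $n$.

### 4.4 Nearly Matching Upper Bounds

**Theorem 2.** *Let $\pi$ be stationary, $\delta\in(0,1/2]$, $\eta\in(0,1]$ and $B=\alpha\max_s\rho^\pi_\beta(s)$. For every $N\ge1$, some uniform mixture of $N$ deterministic stationary policies has reward at least $J(\pi)-4\delta H$ and density*
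$$\rho(v)\le(1+\eta)\,\alpha\,\rho^\pi_\beta(v)+\frac{200\,H^2\ln(1/\delta)}{\eta N}\,B\qquad\forall v\in S.$$

Theorem 2 does not depend on the number of states, but it refers to the discount $\beta$. Taking $\delta$ of order $1/\log n$ brings us back to $\gamma$, and this costs little because $\delta$ enters through its logarithm.

**Theorem 3.** *Let $\pi$ be a feasible stationary policy, $\varepsilon\in(0,1]$ and $0<\delta\le\varepsilon/(30\ln(12n/\varepsilon))$. For every $N\ge1$, some uniform mixture of $N$ deterministic stationary policies has reward at least $J(\pi)-4\delta H$ and violation at most*
$$\varepsilon+\frac{900\,H^2\ln(1/\delta)}{\varepsilon N}.$$

With the largest allowed $\delta$, taking $N=O(H^2\varepsilon^{-2}\log(\varepsilon^{-1}\log n))$ gives violation at most $2\varepsilon$ and reward loss at most $\varepsilon H$.

**Corollary 1.** *Let $1\le N\le H^2$, and consider the smallest violation of a mixture of $N$ deterministic stationary policies.*

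1. *It is $O(H^2\log\log n/N)$ on every feasible instance, and $\Omega(H^2/N)$ on an instance with $n=2^{O(H)}$.*
2. *Its worst case is $\Theta(H^2/N)$ over instances of any size that have a feasible stationary $\pi$ with $\rho^\pi_{(1+\gamma)/2}\le3c$.*

**Remark 3.** The dependence on $n$ also disappears under bounded distribution mismatch. Suppose a feasible $\pi$ has $\rho^\pi\le\chi H\phi$, and take $\delta=1/(4\chi)$. By (1),
$$\phi+2\rho^\pi\beta P_\pi=\phi+2\alpha(\rho^\pi-\phi)\le2\rho^\pi,$$
so $\rho_\beta^\pi\le2\rho^\pi$. Theorem 2 then gives violation $O(1+H^2\log(2\chi)/N)$.

**Remark 4.** For unequal caps, violation cannot be measured against each state's own cap. Let one initial state choose among $n-1$ absorbing states, each with cap $\gamma H/(n-1)$. The uniform policy meets these caps. Any mixture of $N$ deterministic policies puts at least $(n-1)/N$ times the cap on one of these states.

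## 5 Conclusion and Future Work

With a deterministic solver, DCRL can miss its caps by a factor of order $H^2$, and averaging can need order $H^2$ policies to bring this factor down to a constant. No instance is worse by more than a factor $O(\log\log n)$.

Several gaps remain. We do not know whether the factor $\log\log n$ can always be removed. For $n$ polynomial in $H$, Theorem 1 gives only $\Omega(H\log H/N)$. For violation $\varepsilon\ge2^{-H}$, our lower bound on $N$ scales as $1/\varepsilon$ and our upper bound as $1/\varepsilon^2$, up to logarithms. We do not treat lower density bounds, and we give no efficient algorithm for finding the mixture.

## A Proofs of Statements and Theorems

### A.1 Path Expression of the Density Function

We recall some standard facts (see Lawler and Limic, 2010, Chapter 9) and drop the subscript $Q$. We write $U-x$ for $U\setminus\{x\}$.

By the permutation expansion, $D(U)$ is the sum of $\prod(-Q(\text{cycle}))$ over all families of vertex-disjoint directed cycles in $U$. Self-loops count as cycles.

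Let $G_U=(I-Q_U)^{-1}$. The entry $G_U(x,x)$ is the total weight of the closed walks at $x$ inside $U$. It is therefore at least $1$ and nondecreasing in $U$. By Cramer's rule it equals $D(U-x)/D(U)$. Removing elements one at a time gives
$$0<D(U)\le D(U-x),\qquad \frac{D(U\setminus T)}{D(U)}\le\Delta(T)\quad(T\subseteq U). \tag{3}$$

A *path into* a nonempty set $T$ is a path $p=(y_0,\dots,y_j)$ whose only vertex in $T$ is $y_j$. Consider the walks, stopped on their first visit to $T$, whose chronological loop erasure is $p$. Cutting them at their last visits to $y_0,y_1,\dots$ shows that their total weight is
$$Q(p)\prod_{i<j}G_{\Omega\setminus(T\cup\{y_0,\dots,y_{i-1}\})}(y_i,y_i)=Q(p)\,\frac{\Delta(T\cup p)}{\Delta(T)}. \tag{4}$$
Take $T=\{v\}$ and append a closed walk at $v$. Since $\Delta(\{v\})=G_\Omega(v,v)$, the density $\rho=\phi(I-Q)^{-1}$ satisfies
$$\rho(v)=\sum_{\text{paths }p\text{ ending at }v}\phi(p)\,Q(p)\,\Delta(p)=M_{Q,1}(v). \tag{5}$$

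### A.2 Proof of Theorem 1

**Construction.** Take a complete binary tree with levels $0,\dots,2m$. The two actions move to the two children, and the leaves are absorbing.

For each tree state $s$ at a level $j<m$, attach a private line of $j$ states leading to $s$. On this line both actions move forward. Place a *packet* of initial mass $\xi$ at the start of the line, or at $s$ itself if $j=0$. The packet reaches $s$ at time $j$ and reaches a leaf at time $2m$. It contributes total density $y=\xi H\gamma^{2m}$ to the leaves.

Set $c=2\xi$, and give every leaf the initial mass $(c-2^{-m}y)/H$. This is positive because $2^{-m}y\le\xi$. Choose $\xi$ so that $\phi$ sums to one. The number of states is $O(4^m)$.

**Feasibility.** Let $\pi$ choose uniformly. The total mass that passes a line state is $\xi$. The total mass that passes an inner tree state at level $j$ is at most $\sum_{i\le j}2^{i-j}\xi<c$. None of these states is visited twice, so their densities are below $c$ at any discount.

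A leaf receives packet mass $\sum_{i<m}2^{i-2m}\xi<2^{-m}\xi$. Its density is therefore less than $(c-2^{-m}y)+2^{-m}y=c$. At discount $(1+\gamma)/2$, its density is at most $2H(c/H+2^{-m}\xi)\le3c$.

**Violation.** Some component of the mixture has weight at least $1/N$. Under this component, the root packet follows a branch $s_0,\dots,s_{2m}$ and is at $s_j$ at time $j$. For $j<m$, the packet of $s_j$ is in the same state at the same time, so it follows the same branch from then on. Thus $m$ packets end at $s_{2m}$.

The mixture's density at that leaf is at least
$$c-2^{-m}y+\frac{my}N\ \ge\ c+\frac{my}{2N},$$
where we used $N\le m2^{m-1}$. Since $\gamma\ge1/2$ and $\gamma^H\ge1/4$, we have $\gamma^{2m}\ge\gamma^{2H+2}\ge1/64$. Hence $y/c\ge H/128$, and the violation is at least $mH/(256N)$. ∎

### A.3 Proof of Lemma 1

**Step 1: comparison.** Let $X$ be a finite set, with a weight $z(R)\ge0$ on each nonempty $R\subseteq X$. Call a function $F$ on subsets of $X$ a *supersolution* if $F(\emptyset)=1$ and
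$$F(U)\ \ge\ F(U-x)-\sum_{R:\,x\in R\subseteq U}z(R)\,F(U\setminus R)\qquad\text{for all }x\in U\subseteq X. \tag{6}$$
A *subsolution* is defined by the reverse inequality.

We claim that if $F$ is a supersolution and $Y$ is a positive subsolution, then $F/Y$ is nondecreasing under inclusion. We use induction on $|U|$. Let $x\in U$ and $q=F(U-x)/Y(U-x)$. By induction, $q\ge1$ and $F(U\setminus R)\le qY(U\setminus R)$ whenever $x\in R$. So
$$F(U)\ge q\Big(Y(U-x)-\sum_{R:\,x\in R\subseteq U} z(R)Y(U\setminus R)\Big)\ge q\,Y(U),$$
which proves the claim.

**Step 2: truncation.** Let $Z_z(U)$ be the sum of $\prod_R(-z(R))$ over all families of pairwise disjoint nonempty subsets of $U$. It satisfies (6) with equality. Call $U$ *admissible* if $Z_z$ is positive on all subsets of $U$.

If $U$ is admissible and $0\le z'\le z$, then $Z_z$ is a positive subsolution for $z'$ on the ground set $U$. By Step 1,
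$$Z_{z'}/Z_z\ \text{ is at least $1$ and nondecreasing on the subsets of }U. \tag{7}$$

Write $Z=Z_z$. Define $W(U)=Z(U)$ if $U$ is admissible, and $W(U)=0$ otherwise. We claim that $W$ is a supersolution.

If $U-x$ is not admissible, the right side of (6) for $W$ is at most $0$, and we are done. Otherwise the right side equals $Z(U)$. It then suffices to show that $Z(U)>0$ makes $U$ admissible.

Let $x\in V\subseteq U$. Apply (7) on $U-x$ with $z'(R)=z(R)\mathbf 1[R\subseteq V]$, for which $Z_{z'}(U')=Z(U'\cap V)$. For $x\in R\subseteq V$, this gives
$$\frac{Z(V\setminus R)}{Z(V-x)}\le \frac{Z(U\setminus R)}{Z(U-x)}.$$
Therefore
$$\frac{Z(V)}{Z(V-x)}=1-\sum_{x\in R\subseteq V}z(R)\frac{Z(V\setminus R)}{Z(V-x)}\ \ge\ 1-\sum_{x\in R\subseteq U}z(R)\frac{Z(U\setminus R)}{Z(U-x)}=\frac{Z(U)}{Z(U-x)}>0 .$$
So $U$ is admissible, and the claim follows.

**Step 3: averaging.** Let $X=\Omega\sqcup\mathcal L$. For a policy $d$, define weights $z_d$ as follows.

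- For nonempty $R\subseteq\Omega$, let $z_d(R)$ be the total $Q_d$-weight of the directed cycles with vertex set $R$.
- For $T\subseteq\Omega$ and $v\in\mathcal L$, let $z_d(T\cup\{v\})=f_{v,T}(d)$.
- All other weights are zero.

Let $W_d$ be the function from Step 2, and let $F=\mathbb E\,W_d$. The variables $z_d(R)$ and $W_d(U\setminus R)$ depend on the actions at disjoint sets of states, so they are independent. Hence $F$ is a supersolution for the weights $\mathbb Ez_d$.

**Step 4: a subsolution.** Write $U_\Omega=U\cap\Omega$, and put
$$Y(U)=2^{-|U\cap\mathcal L|}\,\alpha^{-|U_\Omega|}\,D_*(U_\Omega)>0 .$$
We show that $Y$ is a subsolution for $\mathbb Ez_d$.

First let $x=v$ be a label. By (3) and (2), the sum in (6) is
$$Y(U-v)\sum_{T\subseteq U_\Omega}\alpha^{|T|}\,\mathbb E[f_{v,T}]\,\frac{D_*(U_\Omega\setminus T)}{D_*(U_\Omega)}\le\frac{Y(U-v)}2=Y(U-v)-Y(U),$$
as required.

Now let $x=s$ be a state. A cycle leaves each of its vertices once, so its expected $Q_d$-weight is its $Q_*$-weight times $\alpha^{-\text{length}}$. The cycle expansion of $D_*$ thus gives
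$$Y(U)=\alpha^{-1}Y(U-s)-\sum_{s\in R\subseteq U_\Omega}\mathbb E[z_d(R)]\,Y(U\setminus R).$$
The remaining terms in the sum in (6) come from sets that contain a label. By (3) and (2), they add up to
$$Y(U-s)\sum_{v\in U\cap\mathcal L}\ \sum_{s\in T\subseteq U_\Omega}2\alpha^{|T|-1}\,\mathbb E[f_{v,T}]\,\frac{D_*(U_\Omega\setminus T)}{D_*(U_\Omega-s)}\le(1-\alpha^{-1})\,Y(U-s).$$
The last two displays give the reverse of (6).

**Step 5: conclusion.** By Step 1, $F/Y$ is nondecreasing. In particular $F(X)\geq Y(X)>0$. Define
$$\nu(d)=\frac{W_d(X)}{F(X)}\prod_{s\in\Omega}\pi(d(s)|s).$$
For $d$ in the support of $\nu$, the set $X$ is admissible.

For (a), let $z'$ keep only the cycles and the sets that contain the label $v$. A disjoint family contains at most one set with this label. So (7) gives
$$0<Z_{z'}(X)=D_d(\Omega)-\sum_Tf_{v,T}(d)\,D_d(\Omega\setminus T).$$
Dividing by $D_d(\Omega)$ proves (a).

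For (b), let $z'$ keep only the cycles, so that $Z_{z'}(U)=D_d(U_\Omega)$. Then (7) gives $W_d(X)\Delta_d(T)\le W_d(X\setminus T)$. This inequality also holds when $W_d(X)=0$. By independence and the monotonicity of $F/Y$,
$$\mathbb E_\nu[f\,\Delta_d(T)]\le\mathbb E[f]\,\frac{F(X\setminus T)}{F(X)}\le\mathbb E[f]\,\frac{Y(X\setminus T)}{Y(X)}=\alpha^{|T|}\,\mathbb E[f]\,\Delta_*(T).\qquad∎$$

### A.4 Proof of Lemma 2

The $k$-trees at $v$ correspond bijectively to sequences $(p_1,\dots,p_k)$ in which $T_0=\{v\}$, $p_i$ is a path into $T_{i-1}$, and $T_i=T_{i-1}\cup p_i$. The mark $x_i$ is the first vertex of $p_i$.

For a vertex $z$ of an $i$-tree, let $\ell(z)$ count the edges between $z$ and $v$ that lie on only one route. Attaching a path at $z$ increases $\kappa$ by $\ell(z)$. Clearly $\ell(v)=0$. If $z$ was added by $p_l$, then $\ell(z)$ is at most the number of edges of $p_l$ after $z$, because all later edges also lie on an earlier route.

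**Part (a).** The case $k=1$ is (5). Let $Q=Q_d$. Let $u(x)\in[0,1]$ be the total weight of the walks from $x$ stopped on their first visit to $v$, and put $h=\sum_x\phi(x)u(x)$. Then $\rho^d(v)=h\,\Delta(\{v\})$ and $\Delta(\{v\})\le H$.

Call a path *quick* if each of its vertices $z$ satisfies $u(z)\le e^{1-j/(3H)}$, where $j$ is the number of edges after $z$. We claim that for every $T\ni v$,
$$\sum_{\text{quick }p\text{ into }T}\phi(p)\,Q(p)\,\frac{\Delta(T\cup p)}{\Delta(T)}\,u(\text{end of }p)\ \ge\ \frac45\,h. \tag{8}$$

Give each walk $\omega$ stopped on its first visit to $T$ the weight $\phi(\omega)Q(\omega)u(\text{end of }\omega)$. Since $v\in T$, the continuations from a state $x$ have total weight $u(x)$, and all the walks together have weight $h$.

For an integer $i\ge1$, call $\omega$ *$i$-slow* if it visits $\{u>e^{-i}\}$ and makes at least $3iH$ steps after the first such visit. From a state $x$ in this set, the continuations of at least $3iH$ steps have weight at most
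$$\gamma^{3iH}\le e^{-3i}\le e^{-2i}u(x).$$
So the $i$-slow walks have weight at most $e^{-2i}h$. Moreover $\sum_{i\ge1}e^{-2i}<1/5$.

Suppose $\omega$ is slow for no $i$. Let $z$ lie on its loop erasure with $j$ edges after it, and suppose $u(z)>0$. Choose $i\geq1$ with $e^{-i}<u(z)\le e^{1-i}$. The walk makes at least $j$ steps after a visit to $z$, so $j<3iH$ and $u(z)\le e^{1-j/(3H)}$. Thus the loop erasure is quick, and (8) follows from (4).

Let $M'_i$ be the part of $M_{d,i}(v)$ that comes from trees whose paths $p_1,\dots,p_i$ are all quick. Put $M'_0=\Delta(\{v\})$. Every vertex $z$ of such a tree satisfies $e^{-\ell(z)/(3H)}\ge u(z)/e$. Summing over the next path with (8) gives
$$M'_{i+1}\ge\frac{4h}{5e}M'_i\ge\frac h4M'_i .$$
Hence $M_{d,k}(v)\ge\Delta(\{v\})(h/4)^k\ge\rho^d(v)^k/(4^kH^{k-1})$.

**Part (b).** Let $Q=Q_*$ and $q=3Hk$. Fix any class of first paths $p_1$, possibly with different endpoints. For $1\le i\le k$, let
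$$\Sigma_i=\sum_\tau w_Q(\tau)\,e^{-i\kappa(\tau)/q}\,\Delta(T_\tau),$$
where the sum runs over the $i$-trees whose first path is in the class. For $i=k$, the exponent is the one in $M_{*,k}$.

Fix an $i$-tree with vertex set $T$ and $\kappa$ shared edges. By (4), the paths into $T$ that end at a given $z$ satisfy
$$\sum_p\phi(p)\,Q(p)\,\frac{\Delta(T\cup p)}{\Delta(T)}\le\rho^\pi_\beta(z)\le b .$$
Routes that meet stay together, so the unshared edges of each route form an initial segment of it. It follows that $\kappa+1$ vertices have $\ell(z)=0$, and at most $i$ vertices have $\ell(z)=j$ for each $j\ge1$. Passing from $\Sigma_i$ to $\Sigma_{i+1}$ therefore multiplies the term of this tree by at most
$$b\,e^{-\kappa/q}\Big(\kappa+1+i\sum_{j\ge1}e^{-(i+1)j/q}\Big)\le b\,e^{-\kappa/q}(1+\kappa+q)\le b\,(1+q)\le4kHb .$$
Here we used $(\kappa+q)e^{-\kappa/q}\le q$. Thus $\Sigma_k\le(4kHb)^{k-1}\Sigma_1$.

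For the class of paths that end at $v$, (5) gives $\Sigma_1=\rho^\pi_\beta(v)$. This proves the first bound.

For the class of paths that contain $s$, (4) bounds $\Sigma_1$ by the sum of $\phi(\omega)Q(\omega)$ over all finite walks that visit $s$. That sum is at most $\rho^\pi_\beta(s)/(1-\beta)\le2Hb$. A tree that contains $s$ has it on one of its $k$ routes, and the tree's term is unchanged when the marks are permuted. So $\sum_vM_{*,k}(v;s)\le k\Sigma_k$, which proves the second bound. ∎

### A.5 Proof of Theorem 2

**Generating functions.** Put $B_v=\alpha\rho^\pi_\beta(v)$, $\theta=\eta/(200H^2B)$ and $x=16eH^2B\theta$. Then $x\le\eta/4$. Since $b\le B$ and $k^k/k!\le e^{k-1}$,
$$\frac{\theta^{k-1}C_k}{k!}\,(4kHb)^{k-1}\le\frac4k\,x^{k-1}\qquad(k\ge2).$$
Lemma 2(b) now gives
$$\Phi_v:=1+\alpha\sum_{k\ge1}\frac{\theta^kC_k}{k!}M_{*,k}(v)\le1+\theta B_v\Big(1+\frac{2x}{1-x}\Big)\le e^{(1+\eta)\theta B_v}, \tag{9}$$
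$$\alpha\sum_v\sum_{k\ge1}\frac{\theta^kC_k}{k!}M_{*,k}(v;s)\le2H\theta B\Big(1+\frac{4x}{1-x}\Big)\le5H\theta B\le\frac1{2H}. \tag{10}$$

Set $\psi_{v,\emptyset}=1$. For nonempty $T\subseteq S$, set
$$\psi_{v,T}(d)=\sum_{k\ge1}\frac{\theta^kC_k}{k!}\sum_{\substack{k\text{-trees }\tau\text{ at }v\\ T_\tau=T}}w_d(\tau)\,e^{-\kappa(\tau)/(3H)} .$$
This depends only on the actions on $T$. A tree on $T$ has $|T|-1$ edges, and their tails are distinct. Hence $\alpha^{|T|}\,\mathbb E\,w_d(\tau)=\alpha\,w_*(\tau)$, and
$$\sum_T\alpha^{|T|}\,\mathbb E[\psi_{v,T}]\,\Delta_*(T)=\Phi_v .$$
In particular, $\psi_{v,T}(d)$ is finite for every $d$ of positive probability. Restricting this sum to $T\ni s$ and adding over $v$ gives the left side of (10). By Lemma 2(a),
$$\sum_T\psi_{v,T}(d)\,\Delta_d(T)\ge e^{\theta\rho^d(v)}. \tag{11}$$

**Applying the local lemma.** Let $\Omega$ consist of $N$ disjoint copies of the MDP, each with the policy $\pi$, and let $\mathcal L$ have one label for each $v\in S$. A deterministic policy on $\Omega$ is a tuple $(d_1,\dots,d_N)$, and a subset of $\Omega$ is a tuple $T=(T_1,\dots,T_N)$. The matrices are block diagonal, so $\Delta$ factors over the copies. Define
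$$f_{v,T}=\delta\,e^{-N(1+\eta)\theta B_v}\prod_{i=1}^N\psi_{v,T_i}(d_i).$$

By (9), $\sum_T\hat f_{v,T}\le\delta\le1/2$. For a state in one copy, use (10) on that copy and (9) on the others. This bounds the second sum in (2) by $\delta/(2H)$, which is at most $(\alpha-1)/2$ by (1). So Lemma 1 applies.

By Lemma 1(a) and (11), every tuple in the support of $\nu$ satisfies
$$\theta\sum_{i=1}^N\rho^{d_i}(v)<N(1+\eta)\theta B_v+\ln(1/\delta)\qquad\forall v\in S.$$
Dividing by $N\theta$ gives the density bound.

**Reward.** Multiply (5) by $\mathbf 1[d_i(v)=a]$ and apply Lemma 1(b) to each path. The endpoint $v$ is not the tail of an edge of the path, so the indicator is independent of the path weight under $\mathbb E$. We obtain
$$\mathbb E_\nu\,\bar\rho^{d_i}(v,a)\le\alpha\,\bar\rho^\pi_\beta(v,a).$$
Since $0\le1-r\le1$ and $\alpha\bar\rho^\pi_\beta\ge\bar\rho^\pi$,
$$H-\mathbb E_\nu J(d_i)\le\sum_{v,a}\alpha\bar\rho^\pi_\beta(v,a)\,(1-r(v,a))\le H-J(\pi)+\Big(\frac{\alpha H}{1-\delta}-H\Big).$$
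By (1), the last bracket is at most $2\delta H/(1-\delta)\le4\delta H$. Hence some tuple in the support of $\nu$ has average reward at least $J(\pi)-4\delta H$. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

The density $\rho^\pi\le c$ has total mass $H$, so $c\ge H/n$. Let $\Lambda=\ln(12n/\varepsilon)$ and $L=\lceil2H\Lambda\rceil\le3H\Lambda$. Splitting the sum over time at $L$ and using (1),
$$\alpha\rho^\pi_\beta(v)\le\alpha^L\rho^\pi(v)+\frac{\alpha\beta^L}{1-\beta}\le e^{6\delta\Lambda}\rho^\pi(v)+3He^{-\Lambda}.$$
Here $e^{6\delta\Lambda}\le e^{\varepsilon/5}\le1+\varepsilon/4$ and $3He^{-\Lambda}\le\varepsilon c/4$. Therefore $\alpha\rho^\pi_\beta(v)\le\rho^\pi(v)+\varepsilon c/2$ and $B\le3c/2$.

Apply Theorem 2 with $\eta=\varepsilon/3$. The first term of its bound is at most
$$(1+\varepsilon/3)\big(\rho^\pi(v)+\varepsilon c/2\big)\le\rho_{\max}(v)+\varepsilon c .$$
The second term is at most $900H^2c\ln(1/\delta)/(\varepsilon N)$. This proves Theorem 3. ∎

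Both lower bounds in Corollary 1 follow from Theorem 1 with $m=\lceil H\rceil$, since $m2^{m-1}\ge m^2\geq H^2$. The first upper bound is Theorem 3 with $\varepsilon=1$ and the largest allowed $\delta$. For the second, apply Theorem 2 with $\delta=1/2$ and $\eta=1$. Then $\beta=(1+\gamma)/2$ and $B\le9c/2$, so the violation is at most $9+900\ln 2\cdot H^2/N=O(H^2/N)$. ∎
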